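\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}

\title{The Price of Fewer Pilots in\\ Improper Learning from First Discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from first discrepancies, a predictor called the pilot is run on a random record of at most $D$ queries, and everything after its first error is hidden. Let the hypothesis class have VC dimension $d$ and optimal error probability at most $f$, and let $K=f/\eps$ be large. Certik showed that, up to logarithms, $dDf/\eps^2$ runs and $DK$ distinct pilots are necessary and sufficient for accuracy $\eps$ when pilots and output belong to the class. We determine what can be gained by allowing arbitrary functions. The number of runs cannot be reduced once $D\ge160\log K$. The number of pilots can be reduced, down to order $D$, and we find the price up to a constant factor in the exponent. For $D\ge C\log(d/\eps)$ and $\log K\le s\le K/C$, the least number $N$ of runs that suffices with $DK/s$ pilots satisfies
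\[
 \log N=\Theta\Bigl(\log\frac{dD}{\eps}+D\min\Bigl\{1,\frac{d\log s}{\log K}\Bigr\}\Bigr).
\]
The lower bounds hold for products of thresholds, and the upper bound for every VC class on a countable query space. The proofs use gates built from an expanding code, a grouping theorem for VC classes, and a simulation of a randomized pilot by few deterministic ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a rule is tested on a sequence of items and that the test ends when the rule first errs. To see the late items, a learner must run rules that are right on the early ones. Certik \cite{certik} studied this experiment with two costs: the number $N$ of runs, or \emph{resets}, and the number $V$ of distinct rules, or \emph{pilots}, that are ever run. Let sequences have length at most $D$, let the class $\cH$ have VC dimension $d\ge1$, and let its optimal error probability be at most $f$. Throughout we write
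\[
 K=f/\eps .
\]
For large $K$, Certik learns to accuracy $\eps$ with
\begin{equation}\label{eq:source}
 N=\widetilde O\bigl(dDf/\eps^2\bigr),\qquad V=\widetilde O(DK),
\end{equation}
and proves that neither order can be lowered.

Those lower bounds require the pilots and the output to belong to $\cH$, and \cite[Section~7]{certik} points out that a function outside the class could escape the obstruction described there. The restriction is not inherent in the feedback. A pilot only collects data, so a learner may well want to run a hybrid of several hypotheses, corrected on the queries it has already seen. We ask how far \eqref{eq:source} can be improved when every function is a legal pilot.

\paragraph{Two answers.}
For resets there is no improvement. If $D\ge160\log K$, then $\Omega(dDf/\eps^2)$ resets are needed with arbitrary pilots and an arbitrary output.

For pilots the order $DK$ is no longer necessary, and a trade-off takes its place. At long horizons $O(D)$ pilots suffice for every class. However, saving a factor $s$ multiplies the number of resets by at least
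\begin{equation}\label{eq:price}
 \exp\Bigl(\Omega\Bigl(D\min\Bigl\{1,\frac{d\log s}{\log K}\Bigr\}\Bigr)\Bigr),
\end{equation}
and for $s\ge\log K$ a learner attains this exponent up to a constant factor. For example, $DK^{1-\gamma}$ pilots cost $\exp(\Theta(D\min\{1,\gamma d\}))$ resets, up to polynomial factors. For $d=1$, $f=1$ and $D=1/\eps$, saving a sufficiently large constant factor already costs $\exp(\Omega(D/\log D))$ resets.

\subsection{How the proofs work}

A fixed function can behave randomly, by using irrelevant features of each query as a coin. If the queries of a record share no such feature, the coins are independent. The function can then answer randomly at each query, but it cannot follow one random hypothesis through a whole record. Both bounds measure the cost of this limitation.

\begin{enumerate}[leftmargin=*]
\item \emph{Coded gates.} A hard record begins with a gate that repeatedly spells out one of about $K$ codewords through binary searches on several thresholds. The code is chosen so that no product distribution favours more than $O(s)$ codewords. A pilot therefore passes all but $O(s)$ gates with exponentially small probability. Behind each gate lies a path that takes $\Omega(D)$ different pilots to traverse.
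\item \emph{Grouping.} Conversely, any $K$ members of a VC class can be divided at random into $O(K/s)$ groups, each with one randomized predictor whose expected logarithmic loss is $O(d\log s/\log K)$ for every member and query. Here $s\ge\log K$.
\item \emph{Long jumps.} With these predictors, the visible part of a record grows by many positions at a time, so that $O(\log^2K)$ rounds of exploration suffice.
\item \emph{Removing the coins.} One fixed draw of a randomized predictor imitates fresh draws on rare queries. The labels of frequent queries must be memorized instead, and a second-moment argument shows that few pilots find all of them.
\end{enumerate}

\subsection{Relation to the closest work}

The closest work is \cite{certik}. From it we take the model, the hidden threshold paths, the comparison with a null experiment, and the idea of advancing a visibility frontier. Its third open question asks, among other things, for the achievable pairs $(N,V)$ and for the optimal number of displayed labels. Corollary~\ref{cor:curve} describes the worst-case pairs for unrestricted pilots, with a single class witnessing the whole curve. Remark~\ref{rem:labels} settles the label count for the natural loss. Section~\ref{sec:related} credits the other ideas we use.

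\subsection{Scope and organization}

The results are statistical and concern fixed confidence. Sections~\ref{sec:model} and~\ref{sec:results} contain the definitions and statements. Section~\ref{sec:lower} proves the lower bounds, and Sections~\ref{sec:group}--\ref{sec:derand} prove the upper bounds. Section~\ref{sec:limits} lists what remains open.

\section{The experiment}\label{sec:model}

\subsection{Records, risks and resources}

We use the model of \cite{certik} on a countable query space $\cZ$, without its restriction on pilots. A \emph{world} consists of an unknown truth $y:\cZ\to\{0,1\}$ and an unknown law of \emph{records} $T$. A record is a list of $M\le D$ pairs $(z_j,y_j)$ with $y_j=y(z_j)$, followed by a terminal descriptor. For $g:\cZ\to\{0,1\}$, let $\tau_g$ be the first $j$ with $g(z_j)\ne y_j$. If there is none, $g$ \emph{survives} and $\tau_g=M+1$.

At each reset the learner chooses a pilot, which may be any function $g:\cZ\to\{0,1\}$. An independent record is then drawn. The learner sees the \emph{display}: the first $\min(\tau_g,M)$ pairs and, only if $g$ survives, an end mark and the descriptor. We write $N$ for the number of resets and $V$ for the number of distinct pilots played.

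A \emph{loss} is a known function $\lambda(T,j)\in[0,1]$, $1\le j\le M+1$, which for $j\le M$ depends only on the first $j$ pairs. Put
\[
 R(g)=\E\,\lambda(T,\tau_g),\qquad F(g)=\Pr(\tau_g\le M),
\]
and let $R^*$ and $F^*$ be their infima over a known nonempty class $\cH$. The \emph{natural loss} is $\1\{j\le M\}$, for which $R=F$.

\begin{definition}[Success]
Given $f\in(0,1]$ and $\eps>0$, a learner is \emph{successful} if, in every world with $F^*\le f$, with probability at least $4/5$ it stops and returns a function $\widehat h$ with $R(\widehat h)\le R^*+\eps$.
\end{definition}

\subsection{Coin pilots}

The following auxiliary notion is used in the upper bounds. A \emph{coin pilot} $q$ assigns to every query $z$ a distribution $q(\cdot\mid z)$ on $\{0,1\}$. Each run of $q$ plays a fresh random function with independent values $g(z)\sim q(\cdot\mid z)$. For $1\le l\le M+1$ let
\begin{equation}\label{eq:P}
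 P_q(T,l)=\Pr(\tau_g\ge l\mid T)=\prod_{z\in\{z_1,\ldots,z_{l-1}\}}q(y(z)\mid z).
\end{equation}
This number is nonincreasing in $l$ and is determined by the pairs before position $l$. In the results of Section~\ref{sec:results}, $V$ always counts ordinary, deterministic pilots.

\paragraph{Conventions.}
Logarithms are natural unless marked, $d\ge1$, and all implied constants are universal. We keep the usual measurability convention for VC arguments.

\section{Results}\label{sec:results}

\subsection{Lower bounds}

Let $\cT_d$ be the product of $d$ threshold classes. Its queries are triples $(e,x,\vartheta)$, where $e\in[d]$ is a coordinate, $x\in[0,1)$ is a dyadic rational, and $\vartheta$ is a \emph{tag} from a countably infinite set. Its members are
\[
 h_t(e,x,\vartheta)=\1\{x\le t_e\},\qquad t\in[0,1)^d .
\]
They ignore the tag, and the VC dimension is exactly $d$.

\begin{theorem}[Arbitrary pilots and outputs]\label{thm:lower}
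There is a universal $c>0$ with the following property. Let $K\ge100$ and $D\ge160\log K$. Suppose that a successful learner for $\cT_d$ and the natural loss has $\E N\le\bar N$ and $\E V\le\bar V$ in every world with $F^*\le f$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\bar N\ge c\,dDf/\eps^2$;
\item if $1\le s\le K$ and $\bar V\le cDK/s$, then
\[
 \bar N\ge c\,\frac{dDf}{\eps^2}\,\exp\Bigl(cD\min\Bigl\{1,\frac{d\log s}{\log K}\Bigr\}\Bigr);
\]
\item $\bar V\ge2D/5-1$, even if $\bar N=\infty$.
\end{enumerate}
\end{theorem}

Part (c) follows from the argument of \cite[Lemma~G.4]{certik}. We include it to mark the end of the curve.

\subsection{Upper bounds and the trade-off}

\begin{theorem}[Learning with fewer pilots]\label{thm:upper}
There is a universal $C\ge1$ with the following property. Let $K\ge100$ and $1\le s\le K$. For every $D$, every class of VC dimension at most $d$ and every loss, there is a successful learner such that, on every history,
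\[
 V\le C\Bigl(D+\log\frac d\eps\Bigr)\frac Ks,\qquad
 \log N\le C\log\frac{dD}\eps+CD\min\Bigl\{1,\frac{d\log(s\log K)}{\log K}\Bigr\}.
\]
It returns a member $\widehat h$ of the class and an interval of width at most $\eps$. If $F^*\le f$, the interval contains both $R^*$ and $R(\widehat h)$ with probability at least $4/5$.
\end{theorem}

For given $d,D,\eps,f$, let $N^*(v)$ be the least $N$ such that every class of VC dimension at most $d$, with every loss, has a successful learner that always uses at most $N$ resets and $v$ pilots.

\begin{corollary}[The trade-off]\label{cor:curve}
There is a universal $C_1$ such that, if $K\ge C_1$, $D\ge C_1\log(d/\eps)$ and $\log K\le s\le K/C_1$, then
\[
 \log N^*\Bigl(\frac{DK}s\Bigr)=\Theta\Bigl(\log\frac{dD}\eps+D\min\Bigl\{1,\frac{d\log s}{\log K}\Bigr\}\Bigr).
\]
\end{corollary}

\begin{proof}
For large $C_1$ we have $s\ge\max(c^{-2},2C)$, $cK\ge1$ and $D\ge160\log K$. Apply Theorem~\ref{thm:lower}(b) with $cs\ge\sqrt s$ in place of $s$. Apply Theorem~\ref{thm:upper} with $2Cs$ in place of $s$, and use $2Cs\log K\le s^3$.
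\end{proof}

The exponential price arises because a pilot cannot read the past of a record from its current query. Without this feature the price disappears.

\begin{proposition}[Queries that reveal their past]\label{prop:recall}
Let $K\ge100$. Suppose that a known function of each query gives, in every record, the list of pairs preceding it. Then the output guarantee of Theorem~\ref{thm:upper} is attained with $V=O(D^2(D+\log(d/\eps)))$ and $N\le(dD/\eps)^{O(1)}$.
\end{proposition}

\section{Coded gates and the lower bounds}\label{sec:lower}

The \emph{search} for a binary word $w$ on a coordinate $e$ asks, at step $j$, the point $x_j=0.w_1\cdots w_{j-1}1$ with label $w_j$. This point depends only on the earlier bits. A threshold $t_e$ whose terminating binary expansion begins with $w$ agrees with the whole search.

\subsection{Fresh bits and an expanding code}

The first lemma is the counting argument of \cite[Lemma~G.1]{certik}, which does not need proper pilots.

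\begin{lemma}[Fresh bits]\label{lem:fresh}
Suppose that some uniform binary words, called leaves, are independent of each other and of all other randomness. Suppose that each leaf enters the records only through its own search, possibly continuing a fixed prefix, with one fixed tag, and that a record contains at most one such search. Call a reset \emph{new} for a leaf if its pilot reaches the search for that leaf and the same function has not reached it before. For any fixed set of leaves, the expected number of their bits that are ever displayed is at most twice the expected number of resets that are new for them.
\end{lemma}

\begin{proof}
Condition on all randomness except the leaves. By induction on the resets, a history of displays fixes a prefix of each leaf and leaves the other bits independent and uniform. Whether the next reset is new is then determined. A reset that is not new shows no further bit, since a fixed function stops at the same place on the same search. At a new reset the pilot guesses each further bit correctly with probability $1/2$. So it displays at most $\sum_{j\ge0}2^{-j}=2$ further bits in expectation. Sum over the resets.
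\end{proof}

\begin{lemma}[No product distribution favours many codewords]\label{lem:code}
Let $k\ge2$, $\sigma\ge4$ and $n\ge1$ be integers, and put $m=\lceil\log_2(16\sigma k^{2/n})\rceil$. There are distinct words $w^1,\ldots,w^k\in(\{0,1\}^m)^n$ such that, for all distributions $p_1,\ldots,p_n$ on $\{0,1\}^m$, fewer than $\sigma$ indices $a$ satisfy
\[
 \prod_{j=1}^np_j(w^a_j)>(\sigma/2)^{-n/2}.
\]
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. Two of them coincide with probability at most $k^22^{-mn}\le1/64$. Fix $\sigma$ indices and expose their $n\sigma$ symbols in turn. Each repeats an earlier symbol of its column with conditional probability at most $\sigma2^{-m}$. So there are at least $n\sigma/2$ repetitions with probability at most
\[
 2^{n\sigma}(\sigma2^{-m})^{n\sigma/2}\le2^{-n\sigma}k^{-\sigma}.
\]
By a union bound there is a choice of distinct words with the following property. For every set $I$ of $\sigma$ indices, the numbers $\delta_j=|\{w_j^a:a\in I\}|$ have average at least $\sigma/2$.

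The probabilities of $\delta_j$ distinct symbols have product at most $\delta_j^{-\delta_j}$. By convexity,
\[
 \sum_{a\in I}\sum_j\log\frac1{p_j(w_j^a)}\ge\sum_j\delta_j\log\delta_j\ge\frac{n\sigma}2\log\frac\sigma2 .
\]
Hence some $a\in I$ fails the inequality in the statement.
\end{proof}

\subsection{The hard worlds}

Let $1\le s\le K$ and $\sigma=\lceil4s\rceil$, and fix an integer $n$ with
\[
 1\le n\le\min\{d,\lceil\log K/\log\sigma\rceil\}.
\]
Put
\[
 k=\lfloor K/2\rfloor,\qquad b=\lfloor d/n\rfloor,\qquad r=\Bigl\lfloor\frac D{40\log K}\Bigr\rfloor,\qquad L=\lfloor D/4\rfloor,
\]
and take the code of Lemma~\ref{lem:code}. Since $\sigma\le K^2$, we have $n\log\sigma\le3\log K$. Therefore
\[
 nm\le n(5+\log_2\sigma)+2\log_2k\le12.5\log_2K\le20\log K,
\]
and $rnm\le D/2$.

Form $b$ disjoint \emph{blocks} of $n$ coordinates. Each block $i$ has $k$ \emph{arms} $(i,a)$ and a \emph{winner} $W_i\in[k]$. Each arm has a leaf of $L$ bits. There are also mask bits $\chi(u)$, $u\in[U]$, for a large $U$ chosen below. These parameters specify a world. Our prior makes all of them independent and uniform.

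We use two disjoint kinds of tags. A query with a \emph{masked} tag $(u,\beta)\in[U]\times\{0,1\}$ has true label $\beta\oplus\chi(u)$. To ask a point with a prescribed label, a record draws $u$ uniformly, independently at each position, and chooses $\beta$ to produce that label. The \emph{plain} tags are the indices $a\in[k]$.

A record is empty with probability $1-f$. Otherwise it chooses a uniform arm $(i,a)$ and consists of three parts.
\begin{enumerate}[leftmargin=*]
\item The \emph{gate} consists of the searches for $w^a_1,\ldots,w^a_n$ on the $n$ coordinates of block $i$, repeated $r$ times, with masked tags.
\item The \emph{path} consists of the last $L$ steps of the search for $w_1^a$ followed by the leaf of $(i,a)$. It uses the first coordinate of the block and the plain tag $a$.
\item The \emph{ending} consists of four masked queries at $x=0$ on that coordinate. Their labels are all one if $a=W_i$, and are independent fair bits otherwise.
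\end{enumerate}
The descriptor is constant and the length is at most $D/2+D/4+4\le D$. Different arms have disjoint path queries, so the labels define a truth function.

The member of $\cT_d$ whose thresholds spell the winners' words and leaves survives every record of a winning arm. Hence
\begin{equation}\label{eq:opt}
 F^*\le f-f/k,\qquad\text{while}\qquad\eps\le f/(2k).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

For (a) and (b) we may assume $\bar V\le\bar N<\infty$. Stop the learner before it exceeds $N_1=\lfloor10\bar N\rfloor$ resets or $V_1=\lfloor10\bar V\rfloor$ pilots. By Markov's inequality it still succeeds with probability at least $3/5$. Extend it arbitrarily to impossible transcripts, keeping both caps.

Run the output on one further \emph{test record}. By \eqref{eq:opt}, the probability that this record is nonempty and the output survives it is at least $0.3f/k$.

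\paragraph{Independent tags.}
In the \emph{ideal experiment}, every masked tag is uniform on $[U]\times\{0,1\}$ and independent of everything else, including its label. Draw all $N_1+1$ records in advance. Given that their values $u$ are all distinct, the real experiment, averaged over the masks, has the same law as the ideal one. For $U\ge100k(N_1+1)^2D^2/f$, this event fails with probability at most $0.01f/k$. We work in the ideal experiment from now on. There the probability of surviving a nonempty test record is at least $0.29f/k$.

Fix a function $g$ and a block $i$. Let $p_j(w)$ be the probability that $g$ agrees with a masked search for $w\in\{0,1\}^m$ on the $j$th coordinate of the block. The answers of $g$ at different positions are independent. At each step, the two values of the next bit share the same point and have complementary probabilities of being answered correctly. Thus $\sum_wp_j(w)=1$. The function passes the gate of $(i,a)$ with probability
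\[
 G_g(i,a)=\pi(a)^r,\qquad\text{where }\pi(a)=\prod_jp_j(w_j^a).
\]
The words are distinct, so $\sum_a\pi(a)\le1$. Say that $g$ \emph{favours} $(i,a)$ if $\pi(a)>(\sigma/2)^{-n/2}$. By Lemma~\ref{lem:code}, it favours fewer than $\sigma$ arms of the block. Moreover,
\begin{equation}\label{eq:gates}
 \sum_aG_g(i,a)\le1,\qquad
 \sum_{a\text{ not favoured}}G_g(i,a)\le e^{-\psi},\qquad
 \psi=(r-1)\frac n2\log\frac\sigma2 .
\end{equation}

\paragraph{Many paths must be traversed.}
Every function passes the ending of a losing arm with probability $1/16$. By \eqref{eq:gates}, the probability of surviving a nonempty test record is at most
\[
 \frac fk\Bigl(\frac1{16}+\frac1b\sum_{i=1}^b\E\,G_{\widehat h}(i,W_i)\Bigr).
\]
So some block $i$ has $\E\,G_{\widehat h}(i,W_i)\ge0.22$. Fix this block.

In the \emph{null experiment}, all endings in block $i$ have fair labels. Write $\E^0$ for its expectation, and let $A$ be the number of arms of block $i$ whose ending is reached during training. Couple the ideal and null experiments so that they differ only in the labels of the endings of $(i,W_i)$. The null run is independent of $W_i$, and the two outputs agree unless $(i,W_i)$ is one of these $A$ arms. By \eqref{eq:gates},
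\[
 0.22\le\E\,G_{\widehat h}(i,W_i)\le\frac{\E^0A+1}k .
\]
As $k\ge50$, this gives $\E^0A\ge k/5$.

Each of the $A$ arms has displayed all $L$ bits of its leaf. Let $X$ count the resets that are new for a leaf of block $i$. Lemma~\ref{lem:fresh} gives
\begin{equation}\label{eq:need}
 \E^0X\ge kL/10 .
\end{equation}

\paragraph{Part (a).}
Take $s=n=1$, so that $b=d$. By \eqref{eq:gates}, each reset passes a gate of block $i$ with conditional probability at most $f/(dk)$. Thus $N_1\ge dk^2L/(10f)$. Now use $k\ge K/3$ and $L\ge D/5$.

\paragraph{Part (b).}
Take $n=\min\{d,\lceil\log K/\log\sigma\rceil\}$. Each function contributes fewer than $\sigma$ new resets on the arms it favours. Each reset passes an unfavoured gate of block $i$ with conditional probability at most $fe^{-\psi}/(bk)$. Hence
\[
 \E^0X\le\sigma V_1+N_1\frac{fe^{-\psi}}{bk}.
\]
If $c$ is small enough, $\bar V\le cDK/s$ implies $\sigma V_1\le kL/20$. Then \eqref{eq:need} gives $N_1\ge be^\psi k^2L/(20f)$.

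Since $r-1\ge D/(80\log K)$ and $\sigma/2\ge\sqrt\sigma$,
\[
 \psi\ge\frac{Dn\log\sigma}{320\log K}\ge\frac D{320}\min\Bigl\{1,\frac{d\log s}{\log K}\Bigr\}.
\]
The first inequality also gives $\psi\ge n/2$. Using $b\ge d/(2n)$ and $e^{\psi/2}\ge\psi$, we get $be^\psi\ge(d/4)e^{\psi/2}$. This proves (b).

\paragraph{Part (c).}
Consider instead the worlds whose only record is the search, with one plain tag, for a uniform leaf of $D$ bits. Here $F^*=0$, and a successful output survives the record. Playing that output once displays all $D$ bits. At most $V+1$ resets are new, so Lemma~\ref{lem:fresh} gives $4D/5\le2(\bar V+1)$. \qed

\begin{remark}[Displayed labels]\label{rem:labels}
In the worlds of part (a), put $D$ copies of an unused query with $x=0$ and label one in front of every record, including the empty one. A pilot that errs on this query learns nothing, so its resets can be omitted. Every other reset displays at least $D$ labels. The padding does not change $F^*$ and does not lower the risk of any output. Thus $\Omega(dD^2f/\eps^2)$ displayed labels are needed in expectation at horizon $2D$. This matches the bound $DN$ of \cite{certik} up to logarithms.
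\end{remark}

\section{Grouping the members of a VC class}\label{sec:group}

The next result shows that the code of Lemma~\ref{lem:code} is essentially the worst case in dimension $d$. We use Haussler's packing bound \cite{haussler}. It says that, for any distribution on queries, a family of VC dimension at most $d$ whose members pairwise disagree with probability at least $\eta$ has size at most $e(d+1)(2e/\eta)^d$. Taking a maximal $\rho/2$-separated subfamily shows that a finite family of dimension at most $d$ splits into at most $(64/\rho)^d$ parts of diameter at most $\rho$.

\begin{theorem}[Grouping]\label{thm:group}
Let $h_1,\ldots,h_k$ belong to a class of VC dimension at most $d$, and let $J\ge2$ and $\sigma\ge1$ be integers. There is a random tuple $(q_1,\ldots,q_k)$ of coin pilots such that:
\begin{enumerate}[label=(\roman*)]
\item at most $k/\sigma+(\sigma J)^{10dJ}$ of them are distinct;
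\item all their probabilities lie in $[1/J,1-1/J]$;
\item $\E[-\log q_a(h_a(z)\mid z)]\le4/J$ for every $a\in[k]$ and every $z\in\cZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Identify queries with the same vector $(h_1(z),\ldots,h_k(z))$, so that $\cZ$ is finite. Allow only the probabilities $1/J$, $1/2$ and $1-1/J$. By the minimax theorem, it suffices to fix a distribution $\mu$ on $[k]\times\cZ$ and to achieve (iii) on average over $(a,z)\sim\mu$. Put
\[
 A=\sigma J^2,\qquad\rho=\sigma^{-2}J^{-4}.
\]

\emph{Nested partitions.} Let $\mathcal P_1=\{[k]\}$. Given a partition $\mathcal P_t$ and a member $a$ of its cell $I$, put
\[
 \nu_t(a,z)=\frac1{|I|}\sum_{a'\in I}\mu(a',z).
\]
Then $\nu_t$ is a distribution on $[k]\times\cZ$, and $\nu_t(a,\cdot)$ is the same for all $a\in I$. Obtain $\mathcal P_{t+1}$ by splitting each cell into parts of diameter at most $\rho$ for the normalization of this common measure. Cells of mass zero are not split. Each cell has at most $(64/\rho)^d\le(\sigma J)^{10d}$ parts. So each of $\mathcal P_1,\ldots,\mathcal P_J$ has at most $(\sigma J)^{10dJ}$ cells.

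\emph{Choosing a level.} Let $\Lambda_t=A(\nu_1+\cdots+\nu_t)$, with $\Lambda_0=0$. The $J$ sets $\{\Lambda_{t-1}<\mu\le\Lambda_t\}$, $1\le t\le J$, are disjoint. Fix a $t$ for which this set has $\mu$-mass at most $1/J$, and call its pairs \emph{middle}. Call a pair $(a,z)$ \emph{low} if $\mu\le\Lambda_{t-1}$ there, and \emph{high} if $\mu>\Lambda_t$.

\emph{Groups and pilots.} Order each cell $I$ of $\mathcal P_t$ at random and cut it into $\lceil|I|/\sigma\rceil$ groups of size at most $\sigma$. Two given members share a group with probability at most $\sigma/|I|$. Each group receives one coin pilot, which gives (i). At a query $z$ the pilot acts as follows.
\begin{itemize}
\item If the group is unanimous at $z$, the common label has probability $1-1/J$.
\item Otherwise, if $(a,z)$ is high for some member $a$, the label of the first such member has probability $1-1/J$.
\item Otherwise the pilot tosses a fair coin.
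\end{itemize}

\emph{Low pairs.} Members $a,a'$ of one group share a cell of $\mathcal P_{i+1}$ for each $i<t$. So they disagree on at most a $\rho$-fraction of the mass of $\nu_i(a,\cdot)$. The low pairs $(a,z)$ whose group is not unanimous at $z$ therefore have $\mu$-mass at most
\[
 A\sum_{i<t}\sum_a\sigma\rho\sum_z\nu_i(a,z)\le AJ\sigma\rho=1/J .
\]
A pair handled by the fair coin is of this kind or is middle. These pairs have mass at most $2/J$.

\emph{High pairs.} Outside the fair-coin case, a pair $(a',z)$ receives the disfavoured label only if $(a,z)$ is high for another member $a$ of its group. The expected mass of these pairs is at most
\[
 \sum_{(a,z)\text{ high}}\ \frac\sigma{|I(a)|}\sum_{a'\in I(a)}\mu(a',z)
 =\sigma\sum_{(a,z)\text{ high}}\nu_t(a,z)\le\frac\sigma A=\frac1{J^2},
\]
where $I(a)$ is the cell of $a$.

Every remaining pair has loss $-\log(1-1/J)\le2/J$. The expected loss is thus at most $2/J+(2\log2)/J+(\log J)/J^2\le4/J$.
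\end{proof}

\section{Learning with coin pilots}\label{sec:coin}

\begin{proposition}\label{prop:coin}
Let $K\ge100$, and let $J\ge2$ and $\sigma\ge1$ be integers. There is a learner that always uses at most $V_0$ distinct coin pilots and $N_0$ resets, where
\[
 V_0=O\Bigl(J^2\log K\,\bigl(K/\sigma+(\sigma J)^{10dJ}\bigr)\Bigr),\qquad
 N_0\le J^2V_0\,e^{9D/J}(dD/\eps)^{O(1)}.
\]
It returns $\widehat h\in\cH$ and an interval of width at most $\eps$. If $F^*\le f$, the interval contains $R^*$ and $R(\widehat h)$ with probability at least $9/10$. The same guarantee is also attained with $V_0=1$ and $N_0\le2^D(dD/\eps)^{O(1)}$.
\end{proposition}

The rest of this section is the proof. Put
\[
 \xi=\eps/400,\qquad k=\lceil f/\xi\rceil+3,\qquad B=9D/J .
\]
For the analysis, fix $h^*,h^\circ\in\cH$ with $R(h^*)\le R^*+\xi$ and $F(h^\circ)\le f+\xi$.

\subsection{Sampling up to the frontier}

The learner keeps a list $\cQ$ of coin pilots, which initially holds only the fair coin $q\equiv1/2$. The \emph{frontier} of a record is
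\[
 \varphi(T)=\max\bigl\{l\le M+1:\ P_q(T,l)\ge e^{-B}\text{ for some }q\in\cQ\bigr\}.
\]
It cannot decrease when $\cQ$ grows. The \emph{truncated record} consists of the first $\min(\varphi,M)$ pairs, with the end mark and descriptor if $\varphi=M+1$.

Truncated records can be sampled exactly. Run a uniform member of $\cQ$, and let $\tau$ be its stopping position. The display tells whether $\tau\ge\varphi$, because after an error the displayed pairs determine every $P_q(T,\tau+1)$. If $\tau\ge\varphi$, the display contains the truncated record. In that case accept it with probability $e^{-B}/\sum_{q\in\cQ}P_q(T,\varphi)\le1$. Given $T$, the overall acceptance probability is the constant $e^{-B}/|\cQ|$. Accepted truncated records therefore have the correct law, and each costs $|\cQ|e^B$ resets in expectation.

Let $E_h=\{\tau_h>\varphi\}$. This event says that $\varphi\le M$ and that $h$ agrees with the truncated record. Define the pessimistic loss $\bar\lambda_h$ to be $1$ on $E_h$ and $\lambda(T,\tau_h)$ elsewhere. Consider the functions
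\begin{equation}\label{eq:tests}
 \1\bigl\{E_h\setminus(E_{h_1}\cup\cdots\cup E_{h_k})\bigr\},\qquad
 \1\bigl\{\{\varphi\le M\}\setminus E_h\bigr\},\qquad\bar\lambda_h,
\end{equation}
for $h,h_1,\ldots,h_k\in\cH$. Each depends only on the truncated record and on the values of the hypotheses at its queries. By Sauer's lemma they have at most $3(2nD+1)^{d(k+1)}$ value vectors on $2n$ truncated records.

For $n\xi^2\ge2$, the Vapnik--Chervonenkis symmetrization bound \cite{vc} shows that all their empirical means on $n$ samples are within $\xi$ of their expectations, except with probability
\[
 12(2nD+1)^{d(k+1)}e^{-n\xi^2/8}.
\]
Fix $n\le(dD/\eps)^{O(1)}$ for which this is at most $\xi$. Call a sample \emph{accurate} if all these means are within $\xi$.

\subsection{One round}

The learner performs $2J^2$ rounds, each with three steps.
\begin{enumerate}[leftmargin=*]
\item Sample $n$ truncated records.
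\item Choose $h_1,\ldots,h_k\in\cH$ greedily, so that $E_{h_a}$ contains as many sample points outside $E_{h_1}\cup\cdots\cup E_{h_{a-1}}$ as possible.
\item Add to $\cQ$ the coin pilot that answers $h_1(z)$ with probability $1-1/J$. Add also the pilots of $\lceil\log_2k\rceil$ independent draws from Theorem~\ref{thm:group} for $h_1,\ldots,h_k$.
\end{enumerate}
The final list obeys the stated bound $V_0$.

Let $\Delta=\lceil D/J^2\rceil$. A record \emph{jumps} in a round if its frontier moves from $\varphi$ to at least $\min(M+1,\varphi+\Delta)$. It \emph{stalls} if it lies in $E_{h^*}$ at the start of the round and does not jump.

\begin{lemma}\label{lem:stall}
In each round, an independent reference record stalls with probability at most $4\xi$.
\end{lemma}

\begin{proof}
The sample is inaccurate with probability at most $\xi$. Suppose that it is accurate. On $\{\varphi\le M\}\setminus E_{h^\circ}$ the hypothesis $h^\circ$ errs, so this set has empirical mass at most $f+2\xi$. By the greedy choice, so does $\{\varphi\le M\}\setminus E_{h_1}$. Its true mass is then at most $f+3\xi\le k\xi$.

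Suppose that $E_{h^*}\setminus\bigcup_aE_{h_a}$ had empirical mass above $\xi$. Then each of $h_2,\ldots,h_k$ would have covered new mass above $\xi$. This is impossible because $(k-1)\xi\ge f+2\xi$. So that set has true mass at most $2\xi$.

A record with $\varphi\le M$ jumps whenever an added pilot satisfies
\begin{equation}\label{eq:cheap}
 -\log P_q(T,\varphi+1)\le8D/J .
\end{equation}
Indeed, each further position costs at most $\log J$, and $(\Delta-1)\log J\le D/J$. On $E_{h_1}$, the first added pilot satisfies \eqref{eq:cheap}. On $E_{h_a}$, the first $\varphi$ labels are those of $h_a$. By Theorem~\ref{thm:group}(iii) and Markov's inequality, each independent draw of $q_a$ then satisfies \eqref{eq:cheap} with probability at least $1/2$. Hence the records of $\bigcup_aE_{h_a}$ that fail to jump have expected mass at most $k\xi\,2^{-\lceil\log_2k\rceil}\le\xi$. The three contributions add up to $4\xi$.
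\end{proof}

\subsection{The output}

Suppose that a record lies in $E_{h^*}$ after the last round. It then lay in $E_{h^*}$ throughout, and its frontier stayed in $[1,D]$. So it jumped fewer than $J^2$ times and stalled more than $J^2$ times. By Lemma~\ref{lem:stall} and Markov's inequality, the final event $E_{h^*}$ has expected mass at most $8\xi$. With probability at least $39/40$ its mass is at most $320\xi$.

Draw a last sample of $n$ truncated records. Let $\widehat h\in\cH$ minimize the empirical mean of $\bar\lambda_h$, and let $u$ be this minimum plus $\xi$. For every $h$,
\[
 R(h)\le\E\bar\lambda_h\le R(h)+\Pr(E_h).
\]
If the sample is accurate and $\Pr(E_{h^*})\le320\xi$, then
\[
 R^*\le R(\widehat h)\le u\le\E\bar\lambda_{h^*}+2\xi\le R^*+323\xi\le R^*+\eps .
\]
Return $\widehat h$ and $[u-\eps,u]\cap[0,1]$.

The expected number of resets is at most $(2J^2+1)nV_0e^B$. If forty times this number is reached, stop and return any member of $\cH$ with the interval $[0,0]$. The total failure probability is at most $1/40+1/40+\xi<1/10$.

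For the last claim of the proposition, take $B=D\log2$ and perform no rounds. The fair coin alone then gives $\varphi=M+1$ on every record. \qed

\section{From coin pilots to ordinary pilots}\label{sec:derand}

Every run of a coin pilot plays a new function. Reusing a single draw does not work, because that draw may be wrong on a query that occurs in most records. We first find the labels of all frequent queries.

\subsection{Finding the frequent queries}

\begin{lemma}\label{lem:heavy}
Let $q$ be a coin pilot, $J\ge1$ and $\theta,\alpha\in(0,1)$. There is a procedure that plays at most
\[
 \bigl\lceil80J\bigl(2D+\log(D/(\theta\alpha))\bigr)\bigr\rceil
\]
ordinary pilots, each for $\lceil4e^{D/J}/\theta\rceil$ resets. With probability at least $1-\alpha$, it sees every query that a run of $q$ displays with probability at least $\theta$.
\end{lemma}

\begin{proof}
Let $S_t$ be the set of queries seen with the first $t$ pilots. Pilot $t+1$ equals $y$ on $S_t$ and is drawn from $q$ elsewhere.

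Let $m_j(z)$ be the probability that a run of $q$ displays $z$ at some position at most $j$. Call $z$ \emph{$j$-heavy} if $m_j(z)\ge\theta_j$, where
\[
 \theta_j=\theta(1+1/J)^{j-D},\qquad\text{so that}\quad\theta_j\ge\theta e^{-D/J}\quad\text{and}\quad\sum_{i<j}\theta_i\le J\theta_j .
\]
Put $\gamma=1/(80J)$. We show by induction on $t$ that
\begin{equation}\label{eq:lag}
 \Pr(z\notin S_t)\le5^j(1-\gamma)^t\qquad\text{for all }j\le D\text{ and all $j$-heavy }z.
\end{equation}
There are at most $D/\theta$ queries that are $D$-heavy, so the lemma follows by a union bound. The case $t=0$ is trivial. Assume \eqref{eq:lag} for $t$, fix a $j$-heavy $z$, and write $S=S_t$ and $m=m_j(z)$.

\emph{Clean records.} For a finite set $A$ put $\kappa(A)=\prod_{u\in A}q(y(u)\mid u)$. Consider the records that contain $z$ among their first $j$ queries. For such a record, let $i(T)$ be the first position of $z$, and let $A=A(T)$ be the set of earlier queries. Then $m$ is the integral of $\kappa(A)$ over these records.

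Call such a record \emph{clean} if no position $i<i(T)$ holds an $i$-heavy query outside $S$. Let $m'$ be the integral of $\kappa(A)$ over the clean records. By Fubini's theorem and the induction hypothesis,
\[
 \E(m-m')\le m\sum_{i<j}5^i(1-\gamma)^t\le\tfrac14\,m\,5^j(1-\gamma)^t .
\]
Hence
\begin{equation}\label{eq:notready}
 \Pr(m'<m/2)\le\tfrac12\,5^j(1-\gamma)^t .
\end{equation}

\emph{A second moment.} Fix $S$ with $m'\ge m/2$. For the next pilot $g$ put
\[
 Y=\E_T\bigl[\1\{T\text{ clean}\}\,\kappa(A\cap S)\,\1\{g=y\text{ on }A\}\bigr].
\]
One reset of $g$ displays $z$ with probability at least $Y$, and $\E_gY=m'$. Let $T,T'$ be independent records and write $A'=A(T')$. Then $\E_gY^2$ is the integral, over clean pairs, of the symmetric expression
\[
 \kappa(A\cap S)\,\kappa(A'\cap S)\,\kappa\bigl((A\cup A')\setminus S\bigr)
 =\kappa(A)\,\kappa\bigl(A'\setminus(A\setminus S)\bigr).
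\]
Pairs with $A\cap A'\subseteq S$ contribute at most $m'^2$.

For the other pairs, let $l$ and $l'$ be the first positions in $T$ and $T'$ that hold a query of $(A\cap A')\setminus S$. At the cost of a factor two, assume $l'\le l$. The query at position $l'$ of $T'$ equals $z_i$ for some position $i$ of $T$ with $l'\le l\le i<i(T)$, and $z_i\notin S$. No query before position $l'$ of $T'$ lies in $A\setminus S$. Therefore
\[
 \kappa\bigl(A'\setminus(A\setminus S)\bigr)\le P_q(T',l')
 =\Pr(q\text{ displays }z_i\text{ at a position}\le i\mid T').
\]
Sum the right side over all $i<i(T)$ with $z_i\notin S$, and integrate over $T'$. Since $T$ is clean, the result is
\[
 \sum_im_i(z_i)\le\sum_{i<j}\theta_i\le J\theta_j\le2Jm' .
\]
Thus $\E_gY^2\le(1+4J)m'^2\le5Jm'^2$.

\emph{The induction step.} By the Paley--Zygmund inequality, $Y\ge m'/2\ge\theta e^{-D/J}/4$ with probability at least $1/(20J)$. In that case the resets of $g$ display $z$ with probability at least $1-1/e$. So, given $m'\ge m/2$, the query is seen with probability at least $2\gamma$. With \eqref{eq:notready},
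\[
 \Pr(z\notin S_{t+1})\le(1-2\gamma)\Pr(z\notin S_t)+2\gamma\Pr(m'<m/2)\le5^j(1-\gamma)^{t+1}.\qedhere
\]
\end{proof}

\subsection{The simulation}

\begin{proposition}\label{prop:simulate}
Let a learner always use at most $V_0$ distinct coin pilots and $N_0$ resets, and let $J\ge1$. Its output can be simulated to within total variation $1/10$ by an ordinary learner that always has
\[
 V=O\bigl(JV_0(D+\log N_0)\bigr),\qquad N\le Je^{D/J}(2DN_0)^{O(1)}.
\]
\end{proposition}

\begin{proof}
We may assume $1\le V_0\le N_0$. Put $\alpha=1/(20V_0)$ and $\theta=\alpha/(DN_0^2)$. When a coin pilot $q$ is first requested, we prepare $N_0$ displays for it and hand them out on demand.

Run Lemma~\ref{lem:heavy}, and let $S$ be the set of queries seen. Draw one more pilot $g$ that equals $y$ on $S$ and follows $q$ elsewhere. Play it $N_0$ times. For each of these resets, privately replace the values of $g$ on $S$ by fresh draws from $q$, obtaining $g'$. Since $\tau_{g'}\le\tau_g$, the display of $g'$ can be computed from that of $g$. Keep only the display of $g'$.

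A display depends only on the pilot's values at the queries it shows. Reveal the values of $g$ only as the kept displays need them. This couples the kept displays with $N_0$ independent runs of $q$, until some query outside $S$ is shown in two different runs. If the procedure of Lemma~\ref{lem:heavy} succeeded, this happens with probability at most $N_0^2D\theta=\alpha$. Each coin pilot therefore adds at most $2\alpha$ to the total variation. The counts follow from Lemma~\ref{lem:heavy}.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
 \sigma=\lceil s\log^4K\rceil,\qquad J=\Bigl\lfloor\frac{\log K}{40\,d\log\sigma}\Bigr\rfloor,
\]
and note that $\log(s\log K)\le\log\sigma\le5\log(s\log K)$.

Suppose first that $J<2$. The minimum in the theorem is then at least $1/400$. Take the one-pilot learner of Proposition~\ref{prop:coin} and apply Proposition~\ref{prop:simulate} with parameter $1$. Both $V$ and $\log N$ are $O(D+\log(d/\eps))$.

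Suppose now that $J\ge2$. Then $J\le\log K\le\sigma\le\sqrt K$, so
\[
 (\sigma J)^{10dJ}\le\sigma^{20dJ}\le\sqrt K\le K/\sigma .
\]
Proposition~\ref{prop:coin} gives $V_0=O(J^2K\log K/\sigma)$ and $\log N_0=O(D/J+\log(dD/\eps))$. Proposition~\ref{prop:simulate}, with the same $J$, gives
\[
 V=O\Bigl(\frac{J^3K\log K}\sigma\Bigl(D+\log\frac d\eps\Bigr)\Bigr),\qquad
 \log N=O\Bigl(\frac DJ+\log\frac{dD}\eps\Bigr).
\]
It remains to use $J^3\log K\le\sigma/s$ and $1/J\le\min\{1,80d\log\sigma/\log K\}$. In both cases the failure probability is at most $1/10+1/10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recall}]
Change the learner of Section~\ref{sec:coin} by taking $B=\log k$, $\Delta=1$ and $2D$ rounds. In each round add a single coin pilot $q$. At a query $z$, it answers like a uniform one of those $h_1,\ldots,h_k$ that agree with the pairs preceding $z$. If there is none, it tosses a fair coin.

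The queries of a record are now distinct, and the product \eqref{eq:P} telescopes to $P_q(T,l)=|\{a:\tau_{h_a}\ge l\}|/k$. So every record of $\bigcup_aE_{h_a}$ jumps, and Lemma~\ref{lem:stall} still holds. The rest of the analysis is unchanged, with $D$ in place of $J^2$. We obtain $V_0\le2D+1$ and $N_0\le(dD/\eps)^{O(1)}$. Apply Proposition~\ref{prop:simulate} with $J=D$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Stopped feedback.}
The layout of gate, hidden path and winning arm comes from \cite[Appendix~G]{certik}. A gate there is a single query with a known label, which is an obstacle only for members of the class. Our gate is an obstacle for every function, and its strength can be tuned to $s$ and $d$. Small sets of policies that dominate the stopping position of any competitor appear in the work of Goel, Pei and Wang \cite{goel}. The greedy step of Section~\ref{sec:coin} is in the spirit of their covers and of the ownership procedure of \cite{certik}.

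\paragraph{Deployments and exploration.}
Huang et al.\ \cite{huang} study the number of policy deployments in linear Markov decision processes under a polynomial sample budget, and separate deterministic from arbitrary policies. They observe that one uniformly random policy suffices with exponentially many samples. The one-pilot case of Proposition~\ref{prop:coin} is this familiar observation. Their lower bound for arbitrary policies limits a deployment to logarithmically many layers in the sample size, which parallels our jumps. In bandit multiclass classification, Erez et al.\ \cite{erez} remove the price of partial feedback from the $1/\eps^2$ term by better exploration. Theorem~\ref{thm:lower}(a) excludes such a gain here at horizons $D\ge160\log K$.

\paragraph{One-way communication.}
Theorem~\ref{thm:group} gives a public-coin protocol in which a player holding $a$ names its group and a player holding $z$ guesses $h_a(z)$. Kremer, Nisan and Ron \cite{knr} show that $O(d)$ bits suffice for constant error under product distributions. Jain and Zhang \cite{jz} obtain $O((I+1)d)$ bits when the inputs have mutual information $I$. When $I$ is of order $\log k$, this does not improve on sending $a$. Our theorem, with constant $J$ and $\sigma=k^{\Theta(1/d)}$, uses $(1-\Omega(1/d))\log_2k+O(1)$ bits on worst-case inputs. Binary searches as hard inputs for thresholds are familiar from the one-way lower bound for the greater-than function \cite{mnsw}.

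\paragraph{Classical tools.}
The code of Lemma~\ref{lem:code} is a standard random unbalanced expander. Imitating label noise by a random deterministic labelling of a large domain is also standard; see \cite{bu}. The choice of a level in Theorem~\ref{thm:group} is the pigeonhole step of regularity arguments. The overlap calculation in Lemma~\ref{lem:heavy} belongs with second-moment arguments for percolation on trees \cite{lyons} and for spread set systems \cite{spread}. The coin pilot of Proposition~\ref{prop:recall} is Kuhn's conversion of a mixed strategy into a behavioural strategy under perfect recall \cite{kuhn}.

\section{Limitations and open questions}\label{sec:limits}

\paragraph{Precision.}
Corollary~\ref{cor:curve} determines $\log N$, not $N$, up to a constant factor, and the constants are large. For $s$ between a large constant and $\log K$, our two bounds on $\log N$ can differ by a factor of order $\log\log K$. The lower bounds use one class for each $d$, but the hard worlds depend on the budgets.

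\paragraph{Access to the class.}
The upper bounds assume a countable query space, although they do not depend on its size. The grouping step uses the label vectors of $h_1,\ldots,h_k$ on all queries. This is more than the observed-pattern oracle of \cite{certik} provides. We make no claim about running time.

\paragraph{Open questions.}
\begin{enumerate}[label=(\arabic*)]
\item Does Corollary~\ref{cor:curve} hold for all $s$ above a constant?
\item Which parameter of an individual class takes the place of $d/\log K$ in \eqref{eq:price}?
\item When queries reveal their past, how many pilots are needed under a polynomial budget of resets?
\end{enumerate}

\end{document}
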